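# Influence Maximization From Reaching Probabilities: A Tight Barrier for Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Embedding based influence maximization represents the probability that one user reaches another by an inner product, and selects seeds from these values. We ask what it could guarantee if the embedding were perfect. For directed networks with $N$ users under the independent cascade model, we prove that the best approximation ratio for $k$ seeds, given the graph and all exact reaching probabilities but not the edge weights, is $\Theta(1/k+k/N)$. Choosing the most influential user and any $k-1$ others is therefore optimal up to a constant factor. The bound persists when all weights are below any fixed positive constant. The proof constructs networks with identical reaching probabilities and disjoint sets of superspreaders. In contrast, a network with weights below 1 is determined by its matrix of reaching probabilities if that matrix has spectral radius below $\sqrt2$. For weighted cascade networks, we prove that dimension $O(\varepsilon^{-6}\log^3N)$ represents all reaching probabilities within additive error $\varepsilon$. However, on such networks of size polynomial in $k/(\varepsilon\zeta)$, knowing the degrees and the reaching probabilities within a factor $1+\zeta$ does not guarantee a ratio above $(1+\varepsilon)/k$.

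**Index Terms**—Social network, influence maximization, network embedding, reaching probability, identifiability

## 1 Introduction

Mobile advertising and viral marketing rely on finding a few users who can start a large cascade. Kempe *et al.* [2] formulated this task as influence maximization (IM), and gave a $(1-1/e-\varepsilon)$-approximation when the edge weights are known. On large networks it is attractive to work with a compact description of the users instead.

Wu *et al.* [1] proposed such a description in their study of collective influence [3]. They give each user a source vector $\theta_i$ and a target vector $x_i$, so that $\langle\theta_i,x_j\rangle$ represents the reaching probability from $i$ to $j$. Their CIM-ESS algorithm selects seeds from these inner products and the user degrees. They give no performance guarantee for it, and attribute this to estimation errors.

Suppose those errors were removed. *How well can seeds be selected from the exact reaching probabilities?*

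There is reason to expect a good answer. The reaching probabilities form $N(N-1)$ numbers, as many as there are possible edge weights, and no user is hidden. If two seeds overlap because both act through a hub, that hub has its own row and column in the data. Indeed, on an acyclic network with weights below 1 the data determine every weight. A negative answer must therefore conceal the overlap among seeds while preserving every pairwise probability exactly.

We show that short directed cycles make this possible. Our contributions are as follows.

1) **A tight barrier.** On directed networks, the optimal ratio given the graph and the exact reaching probabilities is $\Theta(1/k+k/N)$. It is $(1+o(1))/k$ for $k=o(\sqrt N)$. The order of the bound is unchanged if all weights are at most a fixed $\delta>0$ (Theorem 1 and Corollary 1).

2) **A spectral criterion.** A network with weights below 1 is determined by its reaching matrix if that matrix has spectral radius below $\sqrt2$ (Theorem 2). The barrier already holds at spectral radius at most 10.

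3) **Weighted cascade.** For the weights $w_{ij}=1/d_j$ underlying the experiments of [1], polylogarithmic dimension gives any constant additive error (Theorem 3). Yet degrees and reaching probabilities with inverse-polynomial relative error cannot guarantee a ratio above $(1+\varepsilon)/k$ (Theorem 4).

Section 2 reviews related work and Section 3 formulates the problem. Section 4 treats exact reaching probabilities, Section 5 treats weighted cascade networks, and Section 6 concludes.

## 2 Background and Related Works

Besides [1], pairwise influence is embedded in Inf2vec [4] and used for seed selection in IMINFECTOR [5]. The guarantee in [5] concerns a surrogate objective built from the learned values. Closest to our question, Vaswani *et al.* [6] parametrize diffusion by pairwise reachabilities and maximize the surrogate $\sum_j\max_{i\in S}P_{ij}$, which is within a factor $k$ of the true influence. This leaves room for a better use of the same data. We show that, in the worst case and for $k=o(\sqrt N)$, there is essentially none.

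Other works restrict the available information differently. Balkanski *et al.* [7] prove that coverage functions cannot be maximized well from polynomially many sampled values. Chen *et al.* [8] obtain constant ratios from timestamped cascades with independently drawn seeds, under conditions on the seed distribution. Amin *et al.* [9] study network recovery without timestamps. Correlation robust IM [10] assumes known edge probabilities with unknown dependence. Our main bound holds with independent edges, no sampling error and unlimited computation. We know of no earlier lower bound in this setting.

On the representation side, Gokhale *et al.* [11] bound the dimension needed for reachability in deterministic acyclic graphs in terms of their cross-edges. Our dimension bound uses the standard route from a factorization with short vectors to low approximate rank [12]. Our other borrowed tools are Harris' inequality [13], the degree argument of bifurcation theory [14], and the behavior of critical branching processes [15].

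## 3 Problem Formulation

A network is a loopless directed graph $(V,E)$ with $N$ users and weights $w_{ij}\in(0,1]$ on its edges. Let $W$ be the weight matrix, with zeros on non-edges, and let $\rho(\cdot)$ denote spectral radius. A network is a *weighted cascade* network if $w_{ij}=1/d_j$ on every edge, where $d_j$ is the in-degree of $j$.

**Definition 1. (Independent cascade model [2].)** *Each edge $(i,j)$ is live independently with probability $w_{ij}$. Write $S\leadsto j$ if a live path, possibly of length zero, leads from $S$ to $j$. The influence of $S$ is $\sigma(S)=\sum_j\Pr(S\leadsto j)$, and $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$.*

**Definition 2. (Reaching matrix.)** *The reaching matrix $P$ has entries $P_{ij}=\Pr(i\leadsto j)$. In particular, $P_{ii}=1$.*

**Problem Formulation.** A *pairwise rule* receives $(V,E,P,k)$ and outputs at most $k$ seeds. It may be randomized and has unlimited computing power. Let $\alpha(N,k)$ be the supremum of the ratios $\mathbb E\,\sigma(S)/\mathrm{OPT}$ that pairwise rules can guarantee on all networks with $N$ users. We want to determine $\alpha(N,k)$.

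A pairwise rule can form any embedding of $P$ and use any feature of the unweighted graph. It does not receive statistics computed separately from $W$, such as the random walk counts used for training in [1]. Our results thus concern the quantity that the embedding is meant to represent, rather than a particular training procedure.

**Proposition 1.** $\alpha(N,k)\ge\max\{1/k,\,k/N\}$.

**Proof.** Select a user with the largest row sum of $P$ and any $k-1$ others. The influence is at least $\mathrm{OPT}/k$ by subadditivity. It is also at least $k$, while $\mathrm{OPT}\le N$. □

For upper bounds we use the following notion. A family $G_1,\dots,G_B$ of networks on the same users is *$r$-hard* if every set $S$ of at most $k$ users satisfies
$$\frac1B\sum_{g=1}^B\frac{\sigma_g(S)}{\mathrm{OPT}_g}\le r .$$
A rule that receives the same input on all members of such a family has expected ratio at most $r$ on one of them.

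## 4 Seed Selection From Exact Reaching Probabilities

We first find a small network whose outgoing weights can be changed without affecting any reaching probability (Section 4.1). We then use many copies of it to hide the superspreaders (Section 4.2). Section 4.3 gives a condition under which this cannot happen.

### 4.1 Two Loads That No Single User Can Distinguish

Consider a network on a set $U$, and let $\Gamma(A)$ be the random set reached from $A\subseteq U$. Attach a *sink*, that is, a new user without outgoing edges. We say that $v\in U$ has *load* $y_v$ if its edge to the sink has weight $1-e^{-y_v}$. Writing $y(X)=\sum_{v\in X}y_v$, the set $A$ misses the sink with probability
$$F_A(y)=\mathbb E\,e^{-y(\Gamma(A))}.$$
We also use this notation for the random set $A_\delta$, which keeps each element of $A$ independently with probability $\delta$.

For small loads, the vector $(1-F_v(y))_{v\in U}$ is close to $Py$. This suggests looking for a singular reaching matrix.

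Call a partition $U=U_1\cup\dots\cup U_4$ *symmetric* if the weight-preserving automorphisms that fix each class as a set act transitively on each class. Its *quotient* $Q$ has entries $Q_{ab}=\mathbb E|\Gamma(v)\cap U_b|$, where $v\in U_a$.

**Lemma 1.** *For every $\delta\in(0,1]$, there is a network with weights in $(0,\delta]\cap(0,1)$ and a symmetric partition such that $\det Q<0$. If $\delta$ is close enough to 1, it has ten users.*

**Proof.** Take classes of sizes $2,3,3,2$. For $a=1,2,3$, include all edges from $U_a$ to $U_{a+1}$ with weight 1. Include the four edges from $U_4$ to $U_1$ with weight $1/2$. Then
$$16Q=\begin{pmatrix}28&48&48&32\\24&46&48&32\\24&45&46&32\\20&36&36&28\end{pmatrix}.$$

For the first three rows, note that all of $U_4$ is reached. Each non-seed user of $U_1$ is then reached with probability $3/4$, and at least one of the four return edges is live with probability $15/16$. For the last row, the seed has a live outgoing edge with probability $3/4$, and then reaches all of $U_2\cup U_3\cup U_4$. It reaches a given user of $U_1$ with probability $1/2+1/8$.

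Replace the first two rows by the differences of consecutive rows, $(4,2,0,0)$ and $(0,1,2,0)$. Elimination turns the last two rows into $(0,0,-20,32)$ and $(0,0,-16,28)$. Thus $\det(16Q)=-192$. By continuity, the determinant stays negative when the weights 1 are lowered slightly. This settles $\delta$ close to 1.

For any other $\delta$, replace each user by $s$ copies, joined in both directions by edges of weight $\delta$. Replace each edge by all $s^2$ edges between the corresponding copies. Give these weight $\delta$ if the original weight was 1, and weight $1-2^{-1/s^2}$ otherwise.

With probability tending to 1 as $s\to\infty$, each set of copies is strongly connected and each bundle of the first kind has a live edge. Each bundle of the second kind has a live edge independently with probability $1/2$. Hence the new quotient divided by $s$ tends to $Q$, and a large $s$ suffices. □

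The next lemma turns this sign into an exact equality for the nonlinear functions $F_v$.

**Lemma 2.** *Fix $\delta\in(0,1]$, and take the graph on $U$ from Lemma 1. There are $c,\tau_0>0$ such that the following holds for every $\tau\in(0,\tau_0]$. There exist edge weights in $(0,\delta]$, loads $y^0,y^1\in[\tau,3\tau]^U$ and a set $A\subseteq U$ with*
$$F_v(y^0)=F_v(y^1)\quad\text{for all }v\in U,\tag{1}$$
$$F_{A_\delta}(y^1)-F_{A_\delta}(y^0)\ge c\tau.\tag{2}$$

**Proof.** Multiply the weights of Lemma 1 by $\lambda\in[0,1]$, and let $Q(\lambda)$ be the resulting quotient. Let $\Sigma=\{x\in\mathbb R^4:\|x\|_\infty=1\}$. Regard $x\in\Sigma$ as a function on $U$ that is constant on classes, and put $y^\pm=\tau(2\pm x)$. Uniformly in $\lambda$, $x$ and the fixed or random set $X$,
$$F_X(y^-)-F_X(y^+)=2\tau\,\mathbb E\,x(\Gamma(X))+O(\tau^2).\tag{3}$$

For $v\in U_a$, define $\Psi(\lambda,x)_a=(F_v(y^-)-F_v(y^+))/(2\tau)$. By symmetry this does not depend on the choice of $v$. The map $\Psi$ is continuous, and (3) gives $\Psi(\lambda,x)=Q(\lambda)x+O(\tau)$.

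Suppose $\Psi$ has no zero on $[0,1]\times\Sigma$. Then it is a homotopy of maps from the sphere $\Sigma$ to $\mathbb R^4\setminus\{0\}$. For small $\tau$, its ends are homotopic along straight lines to $Q(0)=I$ and to $Q(1)$. The degree of an invertible linear map is the sign of its determinant, so these have degrees $1$ and $-1$. This contradicts the homotopy invariance of degree. Hence $\Psi$ has a zero $(\lambda,x)$, and $\lambda>0$ because $\Psi(0,x)=x+O(\tau)$. This gives (1) for the pair $y^\pm$.

For (2), let $h_A(\lambda,x)=\mathbb E\,x(\Gamma(A_\delta))$. Suppose that $h_A(\lambda,x)=0$ for all $A\subseteq U$. Since $A_\delta=A$ with positive probability, induction on $|A|$ gives $\mathbb E\,x(\Gamma(A))=0$ for all $A$. Comparing $A=U$ with $A=U\setminus\{v\}$ yields
$$x_v\Pr(\text{no live edge enters }v)=0 .$$
All weights are below 1, so $x=0$, which is impossible on $\Sigma$.

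By compactness, $\max_A|h_A|\ge c$ on $[0,1]\times\Sigma$ for some $c>0$. For small $\tau$, (3) now gives (2) after naming $y^\pm$ as $y^0,y^1$ in the appropriate order. □

### 4.2 Hiding the Superspreaders

**Theorem 1.** *For every $\delta\in(0,1]$ and $\varepsilon>0$ there is a constant $C$ with the following property. For all $1\le k\le N$, there is a family of networks on one directed graph with $N$ users, with all weights in $(0,\delta]$ and with identical reaching matrices, that is*
$$\Big(\frac{1+\varepsilon}{\delta k}+\frac{Ck}{N}\Big)\text{-hard}.$$
*If $\delta$ is close enough to 1, the common reaching matrix satisfies $\rho(P)\le10$.*

The idea is that most candidate seeds reach the sinks through shared intermediaries, so their influences overlap. One group reaches the sinks equally often through its own edges, so its influences add up. Lemma 2 conceals which intermediaries are in use.

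**Proof.** *Step 1: Parameters.* Choose $\eta\in(0,1/8]$ with $(1+4\eta)/(1-4\eta)\le1+\varepsilon$, and a prime $b\ge1/\eta$. With $U,c,\tau_0$ from Lemma 2, set
$$\nu=|U|,\qquad L=3\nu+1,\qquad m=\Big\lceil\frac{Lb}{c\eta\delta}\Big\rceil,\qquad C_1=\nu+m+1 .$$
If $N<2C_1b^2k$, the edgeless network suffices with $C\ge2C_1b^2$. Otherwise, let $n=b^r$ be the largest power of $b$ with
$$n\le\min\{b^2k/\eta,\ N/(2C_1k)\}.$$
Then $r\ge2$. Apply Lemma 2 with $\tau=\kappa/(kn)$, where $\kappa=\min\{\tau_0,\ \eta\delta b/(3\nu m)\}$. Put
$$\gamma=\ln\frac{F_{A_\delta}(y^1)}{F_{A_\delta}(y^0)},\qquad \mu=\frac nb\,m\gamma .$$
Both values of $F_{A_\delta}$ lie in $[e^{-3\nu\tau},1]$, so (2) gives $c\tau\le\gamma\le3\nu\tau$. Consequently, with $c'=\kappa mc/b$,
$$c'\le k\mu\le\eta\delta,\qquad \gamma\le\eta,\qquad L\tau\le\eta\delta m\gamma/b.\tag{4}$$

*Step 2: Modules.* A *module* consists of a copy of $U$ and $m$ *relays*. Each relay has an edge of weight $\delta$ to each user of $A$. A module has two states:

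- In state 0, $U$ has loads $y^0$ and each relay has load $\tau/m$.
- In state 1, $U$ has loads $y^1$ and each relay has load $\tau/m+\gamma$.

By (1) and the definition of $\gamma$, each user of the module misses a sink with the same probability in both states. The total load is at most $L\tau$ in state 0 and at most $L\tau+m\gamma$ in state 1.

Let $\phi_s$ be the probability that a $\delta$-random subset of the relays misses a sink in state $s$. Then
$$e^{-L\tau}\le\phi_0\le1,\qquad e^{-L\tau-m\gamma}\le\phi_1\le(1-\delta+\delta e^{-\gamma})^m\le e^{-\delta m\gamma(1-\gamma/2)} .$$
By (4), the quantity $\Delta=\ln(\phi_0/\phi_1)$ satisfies
$$(1-2\eta)\delta m\gamma\le\Delta\le(1+\eta)m\gamma.\tag{5}$$

*Step 3: The networks.* Take one module for each point of $\mathbb F_b^r$. Let $H_1,\dots,H_B$ be the hyperplanes through the origin, so that $n/b\le B\le n$. Each has $n/b$ points. For $g\ne g'$, the set $H_g\setminus H_{g'}$ has $h=n/b-n/b^2$ points. By (5),
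$$(1-3\eta)\delta\mu\le h\Delta\le(1+\eta)\mu.\tag{6}$$

For each $g$, add a group $K_g$ of $k$ *candidates*. Each of them has an edge of weight $\delta$ to every relay of every module outside $H_g$. We have used at most $C_1kn\le N/2$ users. The remaining $M\ge N/2$ users are sinks. Every non-sink has an edge to every sink, with the weight specified by its load.

In $G_g$, the modules in $H_g$ are in state 1 and the others are in state 0. Candidates in $K_g$ have load $\tau/k+h\Delta$, and all other candidates have load $\tau/k$.

By (4), the modules have total load at most $\mu+nL\tau\le(1+\eta)\mu$, and $\tau\le\eta\mu$. Every load is therefore positive and at most $2\mu\le\delta$. Thus all the networks have the same edges, with weights in $(0,\delta]$.

*Step 4: The reaching matrices coincide.* Only edges into sinks depend on $g$, so only entries from non-sinks to sinks need checking. Step 2 covers users in modules.

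Consider a candidate in $K_{g'}$. Its attempts through distinct modules are independent. If $g=g'$, it is joined to $n-n/b$ modules, all in state 0. It then misses a given sink with probability
$$e^{-\tau/k-h\Delta}\,\phi_0^{\,n-n/b}.$$
If $g\ne g'$, exactly $h$ of these modules are in state 1, and the probability is
$$e^{-\tau/k}\,\phi_0^{\,n-n/b}(\phi_1/\phi_0)^h .$$
The two expressions are equal. Moreover, $P$ is block triangular with diagonal blocks of size at most $\nu$ and entries at most 1. Hence $\rho(P)\le\nu$, which is 10 for $\delta$ close to 1.

*Step 5: Hardness.* The direct edges from $K_g$, together with (4) and (6), give
$$\mathrm{OPT}_g\ge M(1-e^{-kh\Delta})\ge(1-4\eta)\delta k\mu M.\tag{7}$$
Candidates have no incoming edges. So a set $S$ of at most $k$ seeds reaches a non-seed sink with probability at most the total load of the modules and of the candidates in $S$. Hence
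$$\sigma_g(S)\le k+n(\nu+m)+M\mu\big(1+2\eta+(1+\eta)|S\cap K_g|\big).\tag{8}$$
The groups are disjoint. By the maximality of $n$, the average of $|S\cap K_g|$ over $g$ is at most
$$k/B\le kb/n\le\eta+2C_1b^2k^2/N .$$
Divide (8) by (7) and average over $g$. Since $n\le b^2k/\eta$, $k\mu\ge c'$ and $M\ge N/2$, the result is at most
$$\frac{1+4\eta}{(1-4\eta)\delta k}+\frac{Ck}{N},$$
with $C$ depending only on $\delta$ and $\varepsilon$. □

Combining Theorem 1 with Proposition 1 answers our question.

**Corollary 1.** *Uniformly for $1\le k\le N$, we have $\alpha(N,k)=\Theta(1/k+k/N)$. If $k=o(\sqrt N)$, then $\alpha(N,k)=(1+o(1))/k$. The first statement also holds for networks with weights at most a fixed $\delta>0$, with constants depending on $\delta$.*

In particular, at $k\approx\sqrt N$ the optimal ratio is $\Theta(N^{-1/2})$, although knowing the weights would give a constant.

### 4.3 When Reaching Probabilities Determine the Network

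The construction uses cycles that carry substantial probability. We now show that some feedback of this kind is necessary.

**Theorem 2.** *Let $G$ have all weights below 1 and satisfy $\rho(P)<\sqrt2$. Then no other network on the same users has reaching matrix $P$. The spectral condition holds whenever $\rho(W)<1-1/\sqrt2$, and in particular on acyclic networks.*

**Proof.** Let $G'$ have the same reaching matrix. For $i\ne j$ we have $w'_{ij}\le P_{ij}<1$. Thus the rates $J_{ij}=-\ln(1-w_{ij})$ and $J'_{ij}=-\ln(1-w'_{ij})$ are finite.

For any rate matrix, let $\Lambda_{ij}=-\ln\Pr(i\not\leadsto j)$. Increasing $J_{uv}$ amounts to adding an independent parallel edge, so
$$\frac{\partial\Lambda_{ij}}{\partial J_{uv}}=\Pr(i\leadsto u,\ v\leadsto j\mid i\not\leadsto j).\tag{9}$$
This is nonnegative, and it equals 1 for $(u,v)=(i,j)$.

We claim that (9) is at most $\Pr(i\leadsto u)\Pr(v\leadsto j)$. Condition on $\Gamma(i)=X$, where $u\in X$ and $j\notin X$. This event depends only on edges with tails in $X$, and a live path from $v$ to $j$ must avoid $X$. Therefore
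$$\Pr(i\leadsto u,\ v\leadsto j,\ i\not\leadsto j)\le\Pr(v\leadsto j)\Pr(i\leadsto u,\ i\not\leadsto j).$$
By Harris' inequality [13], an increasing and a decreasing event are negatively correlated under a product measure. This proves the claim.

Let $J^0$ be the entrywise minimum of $J$ and $J'$. Put $Z=J-J^0$ and $Z'=J'-J^0$. On the segment from $J^0$ to $J'$, all reaching probabilities are at most those in $P$. Integrating (9) along the segments from $J^0$ to $J$ and to $J'$ gives, for $i\ne j$,
$$Z_{ij}\le\Lambda_{ij}(J)-\Lambda_{ij}(J^0)=\Lambda_{ij}(J')-\Lambda_{ij}(J^0)\le(PZ'P)_{ij}.$$
Also $Z\le PZP$, since $P\ge I$. Writing $D=Z+Z'$, we get $2Z\le PDP$, and likewise $2Z'\le PDP$.

The supports of $Z$ and $Z'$ are disjoint, so $2D\le PDP$ entrywise. Iterating gives $D\le2^{-t}P^tDP^t$, which tends to zero because $\rho(P)^2<2$. Hence $J=J'$.

Finally, if $\rho(W)<1$, a union bound over paths gives $P\le(I-W)^{-1}$. Hence $\rho(P)\le1/(1-\rho(W))$. □

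The negative determinant of Lemma 1 requires more feedback still.

**Proposition 2.** *If $\rho(W)<1$, then $\det P>0$.*

**Proof.** A union bound over the first edge of a path shows that $R=I+WP-P$ is nonnegative. The positive vector $v^T=\mathbf1^T(I-W)^{-1}$ satisfies $v^TR=v^T-\mathbf1^TP<v^T$, so $\rho(R)<1$. Now $(I-W)P=I-R$, and both $I-W$ and $I-R$ have positive determinant. □

**Remark.** A weighted cascade network has $\rho(W)\le1$. By Proposition 2, its reaching matrix is nonsingular after scaling the weights by any $\lambda<1$. So is any quotient $Q(\lambda)$, which is the restriction of that matrix to vectors constant on classes. Thus $\det Q(1)\ge0$, and these networks need a different argument.

## 5 Embedding Under Weighted Cascade

We show that weighted cascade networks admit low-dimensional representations. We then show that even very accurate representations do not suffice for seed selection.

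### 5.1 Dimension of the Representations

**Theorem 3.** *Let $N\ge2$ and $0<\varepsilon<1/2$, and suppose that $\sum_iw_{ij}\le1$ for every $j$. There are vectors $\theta_i,x_j\in\mathbb R^d$ with $d=O(\varepsilon^{-6}\log^3N)$ such that*
$$|\langle\theta_i,x_j\rangle-P_{ij}|\le\varepsilon\quad\text{for all }i,j.$$
*Without the assumption on the weights, some networks require $d=\Omega(N)$.*

**Proof.** Let $R_j$ be the set of users who reach $j$, and let $D_v$ be the number of live edges entering $v$. Put $X_j=\sum_{v\in R_j}(D_v-1)^+$.

*Step 1: $X_j$ is usually small.* Explore $R_j$ from $j$, revealing the incoming edges of one user at a time. Let $D_t$ be the live in-degree of the $t$th user, and set $D_t=1$ after the exploration ends. Put $Y_t=1+\sum_{s\le t}(D_s-1)$.

The number $Y_t$ is at least the number of users waiting to be explored. Given the past, $\mathbb E D_t\le1$. So $Y$ is a nonnegative supermartingale, and $\Pr(\max_tY_t>1/\lambda)\le\lambda$ for $\lambda>0$.

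Given the past, we also have $\mathbb E(D_t-1)^+\le\Pr(D_t=0)$. Hence
$$\mathbb E\,e^{-\lambda(D_t-1)}\ge1+\tfrac{\lambda^2}{2}\Pr(D_t=0)\ge1+\tfrac{\lambda^2}{2}\,\mathbb E(D_t-1)^+ .$$
Multiplying by $e^{-\lambda Y_{t-1}}$ and summing over $t$ gives
$$\tfrac{\lambda^2}{2}\,\mathbb E\sum_te^{-\lambda Y_{t-1}}(D_t-1)^+\le1-e^{-\lambda}\le\lambda .$$
When $\max_tY_t\le1/\lambda$, the sum is at least $X_j/e$. Thus $\Pr(X_j>\ell)\le\lambda+2e/(\lambda\ell)$. With $\lambda=\varepsilon/4$ and $\ell=32e/\varepsilon^2$, this is at most $\varepsilon/2$.

*Step 2: $R_j$ is a union of few paths in one forest.* Fix the live edges. Each user with a live in-neighbor chooses one as its parent. Then $R_j$ is obtained by following parents from $j$ and from the tails of the $X_j$ other live edges entering its users.

Delete one parent pointer from each cycle of pointers. This gives a rooted forest that does not depend on $j$. In it, $R_j$ is a union of at most $2(X_j+1)$ paths to roots.

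Let $a(i,z)$ indicate that $i$ lies on the path from $z$ to its root. Add the paths one at a time. Each meets the union of the earlier ones in a path to a root, or not at all. So $\mathbf1[i\in R_j]$ is a signed sum of at most $4(X_j+1)$ terms $a(i,z)$, whose signs and users $z$ do not depend on $i$.

*Step 3: Factorization.* In depth-first order, the descendants of $i$ form an interval. This interval is a disjoint union of $O(\log N)$ dyadic intervals, and each user lies in $O(\log N)$ dyadic intervals. Hence $a(i,z)$ is an inner product of two vectors of norm $O(\sqrt{\log N})$, one depending on $i$ and the other on $z$.

It follows that $\mathbf1[i\in R_j,\ X_j\le\ell]$ is an inner product of vectors of norms $O(\sqrt{\log N})$ and $O(\ell\sqrt{\log N})$. Concatenate these vectors over all outcomes of the live edges, scaling each by the square root of its probability. The norm bounds persist, and the inner products are within $\varepsilon/2$ of $P_{ij}$.

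By the Johnson–Lindenstrauss lemma [16], any $2N$ vectors can be mapped to dimension $O(\xi^{-2}\log N)$ so that each inner product changes by at most $\xi$ times the product of the norms. Taking $\xi=\Theta(\varepsilon/(\ell\log N))$ proves the upper bound.

For the lower bound, a bipartite network with weights 1 can have any square $0/1$ matrix of order $\lfloor N/2\rfloor$ as a block of $P$. Subtracting $1/2$ from an approximation of this block gives a matrix of rank at most $d+1$ with a prescribed sign pattern. Some sign patterns of this order require rank $\Omega(N)$ [17]. □

### 5.2 Seed Selection From Accurate Representations

Wu *et al.* [1] measure their embedding by relative error, so we now allow a small relative error. The edge set cannot be given to the rule here, since it determines the weights. We give it the degrees, as CIM-ESS does.

Our tool makes many users reach a common target almost always together. It is a finite-width version of a critical branching process, which rarely survives but is large when it does [15].

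**Lemma 3. (Broadcast.)** *Let $0<\eta\le1/10$ and $n\ge1/\eta$. There is an acyclic weighted cascade network of size $(n/\eta)^{O(1)}$, with $n$ inputs of in-degree zero and a root, such that the following holds. Each input reaches the root with the same probability $\beta\ge1/\lceil n/\eta\rceil$. The set of all inputs reaches it with probability at most $(1+7\eta)\beta$.*

**Proof.** Let $T=\lceil n/\eta\rceil$ and $q=\lceil T(T+1)/\eta\rceil^2$. Arrange the inputs, then $T$ layers of $q$ users, then the root. Join consecutive levels completely.

Seed some inputs. Each user of the first layer is reached independently with a probability $x_0$, which is $1/n$ for a single input. If a fraction $x$ of a layer is reached, each user of the next level is reached independently with probability $1-(1-1/q)^{qx}$. This is within $1/(2q)$ of $\varphi(x)=1-e^{-x}$.

A binomial fraction of $q$ trials has standard deviation at most $1/(2\sqrt q)$, and $\varphi$ is 1-Lipschitz. Summing the errors, the root is reached with a probability within $(T+1)/\sqrt q\le\eta/T$ of the iterate $\varphi^T(x_0)$.

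For $x>0$,
$$\frac12\le\frac1{\varphi(x)}-\frac1x\le\frac12+\frac{x}{12}.$$
Hence $\varphi^T(x_0)\le2/T$ for every $x_0$. Also $1/\varphi^T(1/n)\le n+T/2+T/(12n)\le(1+3\eta)T/2$. So $\beta\ge(2-7\eta)/T\ge1/T$, while all inputs together reach the root with probability at most $(2+\eta)/T\le(1+7\eta)\beta$. □

**Theorem 4.** *For $k\ge1$ and $\varepsilon,\zeta\in(0,1/2]$, there is a $(1+\varepsilon)/k$-hard family of acyclic weighted cascade networks on at most $(k/(\varepsilon\zeta))^{O(1)}$ users. Each user has the same in-degree and out-degree throughout the family. Any two of the reaching matrices agree entrywise within a factor $1+\zeta$.*

**Proof.** Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and put
$$\xi=\min\{\eta,\zeta/3\},\qquad B=\lceil k/\eta\rceil+1,\qquad p=\lceil k/(\eta\xi)\rceil .$$

*Step 1: Construction.* Take $B$ groups $K_g$ of $k$ candidates, without incoming edges. For each $g$, create a set $\Pi_g$ of *ports* of two kinds.

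- Each candidate of $K_g$ has $p$ *private ports*, of which it is the only in-neighbor.
- There are $\lceil p/\beta_1\rceil$ *shared ports*. Each is the root of its own broadcast, whose inputs are the candidates outside $K_g$. Here $\beta_1$ is the probability given by Lemma 3.

Thus every candidate reaches, in expectation, between $p$ and $p+1$ ports of every $\Pi_g$.

Let $n$ be the total number of ports. Add $f=\lceil1/(\xi\beta_2)\rceil$ *masks*. Each is the root of its own broadcast whose inputs are all the ports, and $\beta_2$ is the corresponding probability. Every port reaches $f\beta_2\in[1/\xi,\,1/\xi+1]$ masks in expectation.

Put $D=\lceil(f+n+k)/\xi\rceil$, and add $D^2$ padding users without incoming edges. Let $N_0$ be the number of users so far, and put $M=D(N_0+k)$. Add $M$ *main sinks* and $M$ *spare sinks*. In $G_g$:

- each main sink has as in-neighbors all masks, the ports in $\Pi_g$, and enough padding users to reach in-degree $D$;
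- each spare sink has as in-neighbors all masks, the ports outside $\Pi_g$, and enough padding users to reach in-degree $D^2$.

The padding edges are chosen independently of $g$. All degrees are then independent of $g$, and the size is as claimed.

*Step 2: The reaching matrices are close.* Only entries from a non-sink $i$ to a sink $t$ can depend on $g$. Let $Z$ be the number of in-neighbors of $t$ reached from $i$. Since $Z\le\xi d_t$,
$$(1-\xi)\,\mathbb EZ/d_t\le P_{it}\le\mathbb EZ/d_t .$$
We claim that $\mathbb EZ$ varies with $g$ by a factor of at most $1+\xi$. The contribution of masks and padding users does not depend on $g$, so only users who can reach a port need checking.

If $i$ is a port, or is internal to a port's broadcast, let $\pi$ be its probability of reaching that port. Then $\mathbb EZ$ is $\pi f\beta_2$ or $\pi(f\beta_2+1)$, and $f\beta_2\ge1/\xi$. If $i$ is a candidate, each relevant set $\Pi_{g'}$ contributes between $p$ and $p+1$, and the number of such sets is fixed. This proves the claim.

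The entries of $P$ therefore vary by a factor of at most $(1+\xi)/(1-\xi)\le1+\zeta$.

*Step 3: Hardness.* Fix $S$ with $|S|\le k$. In $G_g$, the expected number of reached in-neighbors of a main sink is at most
$$(1+7\eta)(p+1)+(1+7\eta)(1/\xi+1)+p|S\cap K_g|+k .$$
The first two terms cover the shared ports and masks whose broadcasts contain no seed other than inputs. The third covers private ports reached from candidates. Each non-candidate seed adds at most one further in-neighbor. The total is at most $p(1+O(\eta)+|S\cap K_g|)$.

A non-seed spare sink has at most $f+n+k\le D$ reached in-neighbors, so it is reached with probability at most $1/D$. Non-sinks and seeds number at most $M/D$. Therefore
$$\sigma_g(S)\le\frac{Mp}{D}\big(1+O(\eta)+|S\cap K_g|\big).$$
On the other hand, $K_g$ surely reaches its $kp\le\eta D$ private ports. So $\mathrm{OPT}_g\ge(1-\eta)Mkp/D$. The average of $|S\cap K_g|$ is at most $k/B\le\eta$, and the family is $(1+O(\eta))/k$-hard. □

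The reaching matrix of $G_1$ is a valid $(1+\zeta)$-approximation for every member of this family. A rule given that matrix and the degrees therefore has ratio at most $(1+\varepsilon)/k$ on some member. With $\varepsilon=1/2$ and $\zeta=1/k$, both the relative error and the ratio are $N^{-\Omega(1)}$.

## 6 Conclusion

On directed networks, the graph and the exact reaching probabilities guarantee a ratio of $\Theta(1/k+k/N)$, the same order as a rule that uses only the best single seed. A better worst-case guarantee for embedding based IM must therefore restrict the networks or represent more than pairwise reach. For weighted cascade networks, low-dimensional representations with small additive error exist, but inverse-polynomial relative error can still hide the superspreaders.

Two questions remain open here. We have not determined whether the *exact* reaching matrix identifies a weighted cascade network with cycles. We have also located the spectral radius of $P$ at which identification first fails only between $\sqrt2$ and 10.
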